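# Note on a single reduction for the hardness of max-linear 0-1 optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chung, Hamacher, Maffioli and Murty proved that minimizing the maximum of $p$ integer linear functions over $\{0,1\}^n$ is NP-hard for $p=2$, and strongly NP-hard when $p$ is part of the input. They gave two reductions, each with an auxiliary variable.

We derive both statements from one reduction that has no auxiliary variable. It is verified by adding two inequalities and exchanging the two sides of a bipartition.

## 1. Introduction

Let $c^1,\dots,c^p$ be integer row vectors of length $n$, and put

$$f(x):=\max\{c^1x,\dots,c^px\}. \tag{1.1}$$

The *unconstrained max-linear combinatorial optimization (MLCO) problem* asks for the minimum of $f$ over $\{0,1\}^n$. The functions in (1.1) have no constant terms and there are no side constraints, so a reduction has to express all its data through the cost vectors.

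For $p=1$ the signs of the costs determine an optimum. Chung et al. [4] showed that the problem is NP-hard for $p=2$, starting from an interval version of subset sum. They showed that it is strongly NP-hard for general $p$, starting from set partitioning.

In robust optimization the cost vectors are called scenarios (see Kouvelis and Yu [8] and the survey of Buchheim and Kurtz [2]). Hardness for two scenarios was obtained again in that setting by Baumann et al. [1]. Chassein and Goerigk [3] treat the regret version.

Section 2 proves both theorems of [4]. The only results we quote are the NP-completeness of partition and of set splitting. Section 3 compares the argument with earlier ones and credits its ingredients.

## 2. Complexity results

Let $a^1,\dots,a^m$ be integer row vectors of length $n$, where $m,n\ge1$. Let $e$ be the column vector of $n$ ones, and let $k>0$ be rational. Call $x\in\{0,1\}^n$ a *$k$-split* if

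$$a^qx\ge k\quad\text{and}\quad a^q(e-x)\ge k,\qquad q=1,\dots,m. \tag{2.1}$$

In words, both sides of the bipartition given by $x$ have weight at least $k$ under every $a^q$. To remove the constant term we write $x_1e$ in place of $e$, and define

$$f(x):=\max_{q=1,\dots,m}\ \max\{-a^qx,\ -a^q(x_1e-x)\}. \tag{2.2}$$

This is an unconstrained MLCO instance with $p=2m$, and it can be written down in polynomial time. Its cost vectors are $-a^q$ and $a^q-(a^qe,0,\dots,0)$.

**Lemma.** *A $k$-split exists if and only if the minimum of* (2.2) *over $\{0,1\}^n$ is at most $-k$.*

**Proof.** The inequality $f(x)\le-k$ says that

$$a^qx\ge k\quad\text{and}\quad a^q(x_1e-x)\ge k,\qquad q=1,\dots,m. \tag{2.3}$$

Adding the two inequalities gives $x_1a^qe\ge2k>0$. So $x_1=1$, and (2.3) is (2.1). Conversely, if $x$ is a $k$-split, then so is $e-x$. One of the two has first component 1 and therefore satisfies (2.3). □

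**Theorem 2.1.** *Unconstrained MLCO is* NP-*hard for $p=2$.*

**Proof.** The *partition problem* asks whether a given list $a=(a_1,\dots,a_n)$ of positive integers can be divided into two parts of equal sum. It is NP-complete (Karp [7]; Garey and Johnson [5, SP12]). Such a division is exactly a $k$-split for $m=1$, $a^1=a$ and $k=ae/2$. Apply the lemma. □

**Theorem 2.2.** *Unconstrained MLCO is strongly* NP-*hard when $p$ is part of the input.*

**Proof.** The *set-splitting problem* asks whether $\{1,\dots,n\}$ can be divided into two parts so that each of the given subsets $E_1,\dots,E_m$ meets both. It is NP-complete even if all $|E_q|\le3$ (Lovász [9]; Garey and Johnson [5, SP4]). Such a division is exactly a 1-split for the incidence vectors $a^q$ of the sets $E_q$. Apply the lemma. All costs lie in $\{-3,\dots,1\}$, so the hardness is strong. □

## 3. Relation to earlier reductions

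The closest argument is that of Chung et al. [4]. If constant terms were allowed in (1.1), the pair $\pm(ax-b)$ would express the equation $ax=b$ at once. The work in any proof of this kind lies in removing the constants.

In [4] this is done separately for each theorem. A new variable $x_{n+1}$ carries the right-hand sides, which are shifted by one so that integrality turns strict inequalities into the intended weak ones. The cases $x_{n+1}=0$ and $x_{n+1}=1$ then have to be examined. For the second theorem this check is left to the reader.

Those proofs are already short. The further saving here comes from choosing source problems that are invariant under complementation. One of their own variables may be taken equal to 1, so no new variable is needed. The cost functions then just measure the two sides of the bipartition, and the sum of two inequalities forces the variable to be 1. The interval problem, the shifts and the second construction all disappear. This step-by-step comparison is with [4]; we have not made one with the proofs in [1,2].

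The ingredients are familiar. Partition is a standard source problem for two scenarios [8]. Chassein and Goerigk [3, Theorem 4] use it with the vectors $a$ and $-a$ for the unconstrained regret problem, where the definition of regret supplies the constant $ae$. Letting a variable stand for a constant is the device of [4]. Fixing such a variable by a global exchange of the two values is also well known, for example from the reduction of satisfiability to not-all-equal satisfiability and from the treatment of MAX 2SAT by Goemans and Williamson [6]. The contribution of this note is their combination in (2.2), which serves for both theorems.

The reductions of [4] also show that it is hard to decide whether the optimum is negative, although the theorems there do not say so. This is not lost. In Theorem 2.2 the threshold is already $-1$. In Theorem 2.1, double the weights so that $k$ is an integer, and add $k-1$ to the first component of both cost vectors. The new objective is $f(x)+(k-1)x_1$. For $x_1=0$ it equals $|ax|\ge0$, and for $x_1=1$ it is negative exactly when $f(x)\le-k$.
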